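\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\summ}{\sum_{i=1}^m}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Size-Independent Sample Complexity\\ of Vector-Valued Predictors via Gaussian Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

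\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Magen and Shamir that the class of all $L$-Lipschitz functions, composed with all linear maps of Frobenius norm at most $B$, has a sample complexity independent of the dimensions. The proof adds Gaussian noise to the input and applies the Cauchy--Schwarz inequality. It needs no dimension reduction, covering numbers or chaining. It also gives a stronger result: the Rademacher complexity on $m$ inputs from the unit ball is at most $2LB/\sqrt{\ln m}$. This removes the logarithmic factor from the exponent of the original bound, and shows that the sample complexity is $\exp(\Theta(L^2B^2/\epsilon^2))$.
\end{abstract}

\section{Introduction}

This paper concerns the number of samples needed for uniform convergence over predictors of the form
\[
\bx~\mapsto~\psi(W\bx)~,
\]
where $\norm{\bx}\le 1$, the matrix $W\in\R^{n\times d}$ has Frobenius norm at most $B$, and $\psi$ is $L$-Lipschitz. One may think of $\psi$ as the loss of a multiclass linear predictor, or as everything that follows the first layer of a neural network.

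When $n=1$ and $\psi$ is fixed, $O(L^2B^2/\epsilon^2)$ samples suffice for accuracy $\epsilon$ in any dimension, and the proof takes a few lines \citep{BM}. For matrices, it is not obvious that any bound independent of $n$ and $d$ exists. The central upper bound of \citet[Theorem 2]{MS} shows that one does, even when $\psi$ ranges over all $L$-Lipschitz functions: the Rademacher complexity is at most $\epsilon$ once
\begin{equation}\label{eq:ms}
m~\ge~\left(\frac{LB}{\epsilon}\right)^{cL^2B^2/\epsilon^2},
\end{equation}
where $c$ is a universal constant. They also prove a lower bound of $\exp(\Omega(L^2B^2/\epsilon^2))$.

We show that this theorem has a proof about as short as the one for $n=1$. Our contributions are the following:
\begin{itemize}[leftmargin=*]
\item In Subsection \ref{subsec:tight}, we bound the Rademacher complexity by $2LB/\sqrt{\ln m}$ (Theorem \ref{thm:upper}). Hence $\exp(4L^2B^2/\epsilon^2)$ samples suffice, which matches the lower bound up to the constant in the exponent. For completeness we also include a short proof of that lower bound (Theorem \ref{thm:lower}), which the upper bound does not use.
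\item In Subsection \ref{subsec:original}, we deduce the statement in the form of Eq.~\eqref{eq:ms}. Read literally, that statement is false in one degenerate case ($m=2$, with $LB/\epsilon$ just above $1$), and we obtain it in every other case.
\end{itemize}
Section \ref{sec:discussion} lists open problems, and the proofs are in the appendix. The entire proof of the main theorem is Appendix \ref{app:upper}.

\subsection{Comparison to Previous Work}

\textbf{Proofs by dimension reduction.} \citet{MS} truncate the singular value decomposition of $W$ at rank $L^2B^2/\epsilon^2$. They cover the Lipschitz functions on a ball of that dimension, extending an argument of \citet{GRS}, and cover the truncated matrices using a known covering bound for linear predictors. They then compose the two covers and apply Dudley's entropy integral. The size of a net for the ball is what produces the base $LB/\epsilon$ in Eq.~\eqref{eq:ms}, which corresponds to a rate of $\sqrt{\log\log m/\log m}$. \citet{Vasan} obtains the same rate for a closely related quantity, the subspace robust Wasserstein distance between a measure and its empirical version, also by passing to subspaces of logarithmic dimension. Our proof uses none of these steps, and we are not aware of an earlier proof that avoids dimension reduction.

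\textbf{Gaussian smoothing.} Convolving an empirical measure with a Gaussian is a classical way to bound Wasserstein distances \citep{HK}. The closest work in technique is that of \citet{GGNP}. Their Proposition 1 uses Cauchy--Schwarz against a Gaussian density to bound the smoothed Wasserstein distance by $e^{O(d)}/\sqrt m$, and their Corollary 1 gives a dimension-free bound on the smoothed $\chi^2$-divergence. Our second-moment computation is a Rademacher version of the latter. Gaussian input noise is also used by \citet{CKKMS} to learn concepts of low intrinsic dimension. What we add is the observation that when the noise is inserted \emph{before} $W$, the Frobenius norm controls both the smoothing error and the Cauchy--Schwarz factor, simultaneously for all $\psi$ and $W$.

\textbf{Kernel methods.} In effect, we approximate the class by linear predictors of bounded norm in a Hilbert space, and then repeat the standard computation of \citet{BM}. For scalar predictors with sigmoidal transfer functions, this strategy appears in \citet{SSS}, where the approximation is by power series.

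\textbf{Other bounds for matrices and deep networks.} For a fixed $\psi$, the contraction inequality of \citet{Maurer} gives a bound of order $LB\sqrt{n/m}$, which depends on the size of $W$. \citet{SK} show that this dependence is essentially tight when the Frobenius ball has a non-zero center. \citet{Shamir} proves polynomial width-independent bounds for deep networks, assuming element-wise activations and Frobenius norm bounds on all layers. Neither assumption is made here.

\section{Preliminaries}

\textbf{Notations.} Vectors are written in bold. We write $\norm{\cdot}$ for the Euclidean norm of a vector or the spectral norm of a matrix, $\norm{\cdot}_F$ for the Frobenius norm, and $I_d$ for the identity matrix. Lipschitz constants refer to the Euclidean norm. Inputs come from $\X=\{\bx\in\R^d:\norm{\bx}\le1\}$.

\textbf{Sample Complexity Measures.} We use the same two measures as \citet{MS}, the first for lower bounds and the second for upper bounds.

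\begin{definition}[Fat-Shattering]
A class $\F$ \emph{shatters} $\bx_1,\dots,\bx_m$ with margin $\epsilon$ if there is a threshold $t$ such that every $\by\in\{0,1\}^m$ is realized by some $h\in\F$, in the sense that $h(\bx_i)\ge t+\epsilon$ when $y_i=1$ and $h(\bx_i)\le t-\epsilon$ when $y_i=0$.
\end{definition}

\begin{definition}[Rademacher Complexity]
With $\xi_1,\dots,\xi_m$ independent and uniform on $\{-1,+1\}$,
\[
R_m(\F)~=~\sup_{\bx_1,\dots,\bx_m\in\X}\ \E_\xi\ \sup_{h\in\F}\ \frac1m\summ\xi_i h(\bx_i)~.
\]
\end{definition}

Since $\E\xi_i=0$, adding the same constant to all members of $\F$ does not change $R_m(\F)$. In particular, a class that shatters at least $m$ points with margin $\epsilon$ has $R_m(\F)\ge\epsilon$.

\section{Linear Predictors Composed with General Lipschitz Functions}

Fix $L,B>0$, a number $a\in\R$, and dimensions $n,d\ge1$. Let $\Psi$ be the set of all $L$-Lipschitz functions $\psi:\{\bz\in\R^n:\norm{\bz}\le B\}\to\R$ with $\psi(\bzero)=a$. Our main object is
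\[
\Hc~:=~\left\{\bx\mapsto\psi(W\bx)~:~\psi\in\Psi,\ W\in\R^{n\times d},\ \norm{W}_F\le B\right\},
\]
which is the class $\Psi_{L,a,n}\circ\mathcal{W}_{B,n}$ of \citet{MS}. For a single $L$-Lipschitz function $f:\R^n\to\R$, we also let $\F^f:=\{\bx\mapsto f(W\bx):\norm{W}_F\le B\}$. On $\X$, this is a subclass of $\Hc$ with $a=f(\bzero)$.

\subsection{Tight Size-Independent Sample Complexity Bounds}\label{subsec:tight}

To see what can be hoped for, we first recall the known lower bound, here with explicit constants.

\begin{theorem}[{\citealp[Theorem 1]{MS}, building on \citealp{DG}}]\label{thm:lower}
Let $\epsilon>0$ be such that $d:=\lfloor L^2B^2/(32\epsilon^2)\rfloor\ge2$, and let $n=2^{d-1}+d-1$. Then for some $L$-Lipschitz $f:\R^n\to\R$, the class $\F^f$ shatters $2^{d-1}$ points of $\X$ with margin $\epsilon$.
\end{theorem}

Our proof of it borrows the block construction that \citet[Theorem 3]{MS} devised for non-zero initialization: one block of $W\bx_i$ records the index $i$, and the other records the labeling. Like \citet{SK}, we record the index by a well-separated set of vectors rather than by a basis.

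The main result is a matching upper bound, which holds for the larger class $\Hc$.

\begin{theorem}\label{thm:upper}
For all $L,B>0$, $a\in\R$, $n,d\ge1$ and $m\ge2$,
\[
R_m(\Hc)~\le~\frac{2LB}{\sqrt{\ln m}}~.
\]
In particular, for every $\epsilon>0$, we have $R_m(\Hc)\le\epsilon$ whenever $m\ge\exp(4L^2B^2/\epsilon^2)$.
\end{theorem}

The same bound holds for each subclass $\F^f$. Thus, once $LB/\epsilon$ exceeds a universal constant, the worst-case number of samples needed to bring the Rademacher complexity down to $\epsilon$ is $\exp(\Theta(L^2B^2/\epsilon^2))$, whether or not the Lipschitz function is fixed.

The idea of the proof is as follows. A Gaussian vector $\bg\sim N(\bzero,s^2I_d)$ has length about $s\sqrt d$, but its image under $W$ has root mean square length $s\norm{W}_F$. So a function $h\in\Hc$ changes by at most $sLB$ on average when $\bg$ is added to its input. On the other hand, the ratio between the densities of $\bx+\bg$ and $\bg$ has second moment at most $e^{1/s^2}$, in every dimension. The smoothed function $\bx\mapsto\E h(\bx+\bg)$ is therefore a \emph{linear} predictor, with this ratio as its feature vector and $h$ itself as its weight vector. The usual computation for linear predictors gives $R_m(\Hc)\le sLB\,\bigl(1+\sqrt{e^{1/s^2}/m}\bigr)$, and we take $s=1/\sqrt{\ln m}$.

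\textbf{Application to Deep Neural Networks.} The improvement carries over to Corollary 2 of \citet{MS}. Let $\F_k$ consist of the networks
\[
\bx~\mapsto~\bw_k^\top f_{k-1}\bigl(W_{k-1}\cdots f_1(W_1\bx)\bigr)~,
\]
where the $f_j$ are $1$-Lipschitz maps with $f_j(\bzero)=\bzero$, and where $\norm{W_1}_F\le B$, $\norm{W_j}\le S_j$ for $1<j<k$, and $\norm{\bw_k}\le S_k$. The part of the network after $W_1$ vanishes at the origin and is $\prod_{j=2}^kS_j$-Lipschitz, so Theorem \ref{thm:upper} applies.

\begin{corollary}
For all $m\ge2$ and all layer widths, $R_m(\F_k)\le 2B\bigl(\prod_{j=2}^kS_j\bigr)/\sqrt{\ln m}$.
\end{corollary}

\subsection{Recovering the Original Form of the Bound}\label{subsec:original}

Write $\rho=LB/\epsilon$, so that Eq.~\eqref{eq:ms} reads $m\ge\rho^{c\rho^2}$. If $\rho\ge\rho_0>1$, then $\rho^{c\rho^2}\ge e^{4\rho^2}$ for every $c\ge4/\ln\rho_0$, and the original theorem is immediate from Theorem \ref{thm:upper}. For example, $c=6$ works for all $\rho\ge2$.

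The original statement also allows $\rho$ to approach $1$, where its threshold tends to $1$. This creates one exception.

\begin{remark}\label{rem:two}
Take $L=B=n=d=1$, $a=0$, $W=1$ and the two inputs $\pm1$. The functions $\pm z$ and $\pm|z|$ realize all four sign patterns, so $R_2(\Hc)=1$. Yet for any $c$, Eq.~\eqref{eq:ms} admits $m=2$ when $\epsilon<1$ is close enough to $1$.
\end{remark}

There are no other exceptions:

\begin{corollary}\label{cor:original}
Let $LB/\epsilon\ge1$ and $m\ne2$. If Eq.~\eqref{eq:ms} holds with $c=110$, then $R_m(\Hc)\le\epsilon$.
\end{corollary}

\section{Discussion and Open Problems}\label{sec:discussion}

The matrix enters our proof only through the identity $\E\norm{W\bg}^2=s^2\norm{W}_F^2$. This also indicates why initialization matters. Under the constraint $\norm{W-W_0}_F\le B$, Theorem \ref{thm:upper} applies with $B+\norm{W_0}_F$ in place of $B$. A bound on the spectral norm of $W_0$ alone does not control $W_0\bg$, and \citet[Theorem 3]{MS} show that no size-independent bound exists in that case. We have not revisited that result, or their results on element-wise activations.

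Two questions seem natural. First, Theorems \ref{thm:lower} and \ref{thm:upper} place $\sup_{n,d}R_m(\Hc)\sqrt{\ln m}/(LB)$ between two positive constants. Does it converge as $m\to\infty$, and to what limit? Second, can a smoothing argument exploit element-wise activations, and so give equally short proofs of the polynomial bounds known for them?

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:lower}}

By comparing volumes, fewer than $2^k$ balls of radius $1/2$ cannot cover the unit ball of $\R^k$. So we can greedily pick $2^k$ points in that ball at pairwise distances at least $1/2$. Let $m=2^{d-1}$, and pick such points $\bu_1,\dots,\bu_m\in\R^{d-1}$ and $\bz_{\by}\in\R^m$, $\by\in\{0,1\}^m$. Define
\[
\bx_i=\frac1{\sqrt2}\begin{pmatrix}\bu_i\\1\end{pmatrix},\qquad
W_{\by}=\frac{B}{\sqrt d}\begin{pmatrix}I_{d-1}&0\\0&\bz_{\by}\end{pmatrix},
\qquad\text{so that}\qquad
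W_{\by}\bx_i=\frac{B}{\sqrt{2d}}\begin{pmatrix}\bu_i\\\bz_{\by}\end{pmatrix}.
\]
Then $\norm{\bx_i}\le1$ and $\norm{W_{\by}}_F\le B$, and distinct pairs $(\by,i)$ give points $W_{\by}\bx_i$ at distance at least $B/\sqrt{8d}\ge2\epsilon/L$. Let $f$ be $L$ times the distance to the set of all points $W_{\by}\bx_i$ with $y_i=0$. This function is $L$-Lipschitz, and $f(W_{\by}\bx_i)$ equals $0$ if $y_i=0$ and is at least $2\epsilon$ if $y_i=1$. The points are therefore shattered with threshold $t=\epsilon$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Subtracting a constant, we may assume $a=0$. Extend each $\psi\in\Psi$ to $\R^n$ by composing it with the Euclidean projection onto the ball of radius $B$, which keeps it $L$-Lipschitz. Each $h(\bx)=\psi(W\bx)$ in $\Hc$ is now defined on all of $\R^d$, and $h(\bzero)=0$.

Let $s=1/\sqrt{\ln m}$ and $\bg\sim N(\bzero,s^2I_d)$. For every $h\in\Hc$ and every $\bx$,
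\begin{equation}\label{eq:noise}
\E_{\bg}\bigl(h(\bx+\bg)-h(\bx)\bigr)^2~\le~L^2\,\E_{\bg}\norm{W\bg}^2~=~L^2s^2\norm{W}_F^2~\le~(sLB)^2~.
\end{equation}
Let $p_{\bx}(\bg)=\exp\bigl((2\bx^\top\bg-\norm{\bx}^2)/(2s^2)\bigr)$ be the density of $N(\bx,s^2I_d)$ divided by that of $N(\bzero,s^2I_d)$. Then for $\bx\in\X$,
\begin{equation}\label{eq:shift}
\E_{\bg}\,h(\bx+\bg)=\E_{\bg}\bigl[h(\bg)\,p_{\bx}(\bg)\bigr]
\qquad\text{and}\qquad
\E_{\bg}\,p_{\bx}(\bg)^2=e^{\norm{\bx}^2/s^2}\le m~,
\end{equation}
where the second identity holds because $p_{\bx}^2=e^{\norm{\bx}^2/s^2}p_{2\bx}$ and $\E_{\bg}\,p_{2\bx}(\bg)=1$.

Fix $\bx_1,\dots,\bx_m\in\X$ and put $Z=\frac1m\summ\xi_i\,p_{\bx_i}(\bg)$, with the signs independent of $\bg$. By Eq.~\eqref{eq:noise}, each $h(\bx_i)$ is within $sLB$ of $\E_{\bg}h(\bx_i+\bg)$. Hence, by Eq.~\eqref{eq:shift}, for every choice of signs and every $h\in\Hc$,
\[
\frac1m\summ\xi_ih(\bx_i)~\le~sLB+\E_{\bg}\bigl[h(\bg)Z\bigr]~\le~sLB+sLB\sqrt{\E_{\bg}Z^2}~,
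\]
where the last step is Cauchy--Schwarz together with Eq.~\eqref{eq:noise} at $\bx=\bzero$. The right-hand side does not depend on $h$. Since $\E[\xi_i\xi_j]=0$ for $i\ne j$, Jensen's inequality and Eq.~\eqref{eq:shift} give
\[
\Bigl(\E_\xi\sqrt{\E_{\bg}Z^2}\Bigr)^2~\le~\E_{\bg}\E_\xi Z^2~=~\frac1{m^2}\summ\E_{\bg}\,p_{\bx_i}(\bg)^2~\le~1~.
\]
Therefore $R_m(\Hc)\le2sLB=2LB/\sqrt{\ln m}$. \qed

\subsection{Proof of Corollary \ref{cor:original}}

Since $110>4/\ln1.04$, Theorem \ref{thm:upper} covers all $\rho=LB/\epsilon\ge1.04$. Suppose then that $1\le\rho<1.04$, and again take $a=0$. Every $h\in\Hc$ is $LB$-Lipschitz and satisfies $|h|\le LB$ on $\X$. If $m=1$, then Eq.~\eqref{eq:ms} forces $\rho=1$, and $R_1(\Hc)\le LB=\epsilon$.

If $m\ge3$, then an average over $m$ indices is the mean of the averages over all triples of indices, so $R_m(\Hc)\le R_3(\Hc)$. Any three points of $\X$ satisfy
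\[
\sum_{i<j}\norm{\bx_i-\bx_j}^2~=~3\sum_i\norm{\bx_i}^2-\norm{\bx_1+\bx_2+\bx_3}^2~\le~9~,
\]
so two of them are at distance at most $\sqrt3$. These two contribute at most $\sqrt3LB$ to $\sum_i\xi_ih(\bx_i)$ when their signs differ, and at most $2LB$ otherwise. The third contributes at most $LB$. Thus
\[
R_3(\Hc)~\le~\frac{LB}{3}\left(\frac{\sqrt3+2}{2}+1\right)~<~0.96\,LB~<~\frac{LB}{1.04}~<~\epsilon~,
\]
as required. \qed

\end{document}
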